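# A Short Proof of the Optimality Conditions for Convex Stochastic Problems of Bolza Type in Discrete Time

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets characterized the solutions of a convex stochastic Bolza problem, posed over bounded strategies in finite discrete time, by Euler–Lagrange and transversality relations with a summable costate. They assumed bounded recourse, interior feasibility, and that each state constraint is known when the state is chosen. We give a direct proof under the same hypotheses. One separation yields a linear functional for each period. The costate is then given by a closed formula in the densities of this functional on two consecutive information fields. Apart from elementary convexity and integration, the proof uses only the Hahn–Banach and Radon–Nikodym theorems.

## 1. INTRODUCTION

In a stochastic problem of Bolza type, states $x_0,\dots,x_T\in\mathbb R^n$ are chosen as information arrives, and costs are attached to the increments $\Delta x_t:=x_t-x_{t-1}$, the states and the endpoints. Our purpose is to give a simpler proof of the principal theorem on such problems, due to Rockafellar and Wets [12, Theorem 5]. It appears below as Theorem 2.

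Let $(\Omega,\mathcal A,\mu)$ be a probability space with σ-fields $\mathcal G_0\subset\dots\subset\mathcal G_T\subset\mathcal A$, where $T\ge1$. Write $E^t$ for conditional expectation given $\mathcal G_t$, and put

$$X_t:=\mathcal L^\infty(\Omega,\mathcal G_t,\mu;\mathbb R^n),\qquad \mathcal N:=X_0\times\dots\times X_T .$$

With the argument $\omega$ suppressed, the problem is

$$(P)\qquad\text{minimize }\ J(x):=l(Ex_0,Ex_T)+\sum_{t=1}^T E\,L_t(x_{t-1},\Delta x_t)\ \text{ over }x\in\mathcal N .$$

The standing assumptions are those of [12]. The functions $l$ and $L_t(\omega,\cdot,\cdot)$ are proper, convex and lower semicontinuous on $\mathbb R^n\times\mathbb R^n$. Each $L_t$ is a $\mathcal G_t$-normal integrand, meaning that its epigraph is a $\mathcal G_t$-measurable multifunction. Until Section 4 we use normality only through the fact that $L_t(z,w)$ is $\mathcal G_t$-measurable when $z$ and $w$ are [13, Proposition 14.28]. To each $\rho>0$ there corresponds a summable $\gamma$ such that, almost surely,

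$$L_t(z,w)\ge\gamma\quad\text{for all }|z|,|w|\le\rho. \tag{1.1}$$

Thus $J$ takes values in $\mathbb R\cup\{+\infty\}$, and it is assumed finite somewhere. Finiteness of $J(x)$ entails the state constraints $x_{t-1}\in Z_t$ a.s., where $Z_t(\omega)$ is the convex set

$$Z_t(\omega):=\{z\mid L_t(\omega,z,w)<\infty\text{ for some }w\}.$$

We set $Z_{T+1}:=\mathbb R^n$.

The difficulty is that separation produces multipliers in $(\mathcal L^\infty)^*$, whereas the costate has to lie in $\mathcal L^1$. The proof in [12] detaches the endpoint cost, truncates the constraints, and invokes the theorem of [11] on $\mathcal L^1$ multipliers for nonanticipativity. It then applies a deterministic duality theory for each $\omega$, selects the resulting costates measurably, estimates them, and takes conditional expectations.

The theorem of [11] rests in turn on a backward induction that removes singular components one period at a time. Pennanen and Perkkiö [6] give a concise form of that induction under weaker assumptions, and in [7] they extend the theory, including the bounded recourse condition, to a much wider setting. Flåm [4] obtains multistage duality without compactness or induction. Evstigneev and Flåm [3] replace the Yosida–Hewitt theorem in stochastic duality by regularization and the biting lemma. (For [3] and [4] we rely on the published abstracts.) Recent work on Bolza problems [1] uses the theorem of [12] by citation.

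We attach a multiplier $\lambda_t$ only to the requirement that period $t+1$ start where period $t$ ended. This functional acts on $X_{t+1}$, where its countably additive part has a density $r_t$. It also acts on the smaller space $X_t$, where its countably additive part has a density $q_t$. The costate is

$$p_t=r_t-E^tr_t+q_t , \tag{1.2}$$

and one telescoping sum shows that it works. No multipliers for nonanticipativity are introduced, and no multiplier is modified recursively. The truncation, the deterministic theory, the conjugacy theory of integral functionals and the measurable selection theorems are not needed either. The argument depends on the Bolza structure and is not offered as a substitute for the more general results of [6, 7].

Several ingredients are borrowed. Pricing the links between periods is customary in stochastic models of economic growth [2]. Proposition 1 is a form of the Yosida–Hewitt theorem [14], of which we include a short proof. Testing a functional on and off small sets, as in Steps 2 and 3 below, is a device of Rockafellar [9]. Subtracting a conditional expectation from a density occurs in the induction of [6, 11]. Finally, our comparison of $q_t$ with $E^tr_t$ is a vector analog of the supermartingale property of the densities of a positive finitely additive measure; see [5]. The contribution here is formula (1.2) and its direct verification.

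## 2. SUFFICIENT CONDITIONS FOR OPTIMALITY

Let $\mathcal L^1:=\mathcal L^1(\Omega,\mathcal A,\mu;(\mathbb R^n)^{T+1})$. Subgradients of $L_t$ are taken with $\omega$ fixed.

**THEOREM 1** *An element $x\in\mathcal N$ solves $(P)$ if some $p=(p_0,\dots,p_T)\in\mathcal L^1$ satisfies*

a) *$E^0p_0=b_0$ and $p_T=b_T$ for constants with $(b_0,-b_T)\in\partial l(Ex_0,Ex_T)$;*

b) *$(E^t\Delta p_t,E^tp_t)\in\partial L_t(x_{t-1},\Delta x_t)$ a.s., for $t=1,\dots,T$;*

c) *$p_{t-1}$ is $\mathcal G_t$-measurable, for $t=1,\dots,T$.*

*Proof of Theorem 1* Under (c) we have $E^t\Delta p_t=E^tp_t-p_{t-1}$. Hence (b) says that almost surely, for all $u,v\in\mathbb R^n$,

$$L_t(x_{t-1}+u,\ \Delta x_t+v-u)\ \ge\ L_t(x_{t-1},\Delta x_t)+(E^tp_t)\cdot v-p_{t-1}\cdot u. \tag{2.1}$$

Given $(v_0,\dots,v_T)\in\mathcal N$, apply (2.1) to $(v_{t-1},v_t)$, take expectations and sum over $t$. The linear terms telescope to $b_T\cdot Ev_T-b_0\cdot Ev_0$. Adding the subgradient inequality in (a) cancels them and leaves $J(x+v)\ge J(x)$. □

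## 3. NECESSARY CONDITIONS FOR OPTIMALITY

The converse requires the following two conditions from [12].

**DEFINITION 1** The *bounded recourse condition* holds if for each $t=1,\dots,T$ and $\rho>0$ there are a summable $\beta$ and a number $\rho'>0$ such that, almost surely,

i) $L_t(z,w)\le\beta$ whenever $|z|,|w|\le\rho$ and $L_t(z,w)<\infty$;

ii) every $z\in Z_t$ with $|z|\le\rho$ admits a $z'\in Z_{t+1}$ with $|z'|\le\rho'$ and $L_t(z,z'-z)<\infty$.

**DEFINITION 2** The *interior feasibility condition* holds if there are $\bar x\in\mathcal N$, $\varepsilon>0$ and summable $\alpha_1,\dots,\alpha_T$ such that $l(E\bar x_0,E\bar x_T)<\infty$ and, almost surely for each $t$,

$$L_t(z,w)\le\alpha_t\quad\text{whenever}\quad|z-\bar x_{t-1}|\le\varepsilon,\ \ |w-\Delta\bar x_t|\le\varepsilon .$$

**THEOREM 2** *Assume bounded recourse and interior feasibility, and let $Z_t$ be $\mathcal G_{t-1}$-measurable for $t=1,\dots,T$. Then $x\in\mathcal N$ solves $(P)$ if and only if some $p\in\mathcal L^1$ satisfies* (a), (b) *and* (c).

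Measurability of $Z_t$ makes $\operatorname{dist}(z,Z_t)$ a $\mathcal G_{t-1}$-measurable function for constant $z$, and then by approximation for every $z\in X_{t-1}$. We need only the consequence

$$\{z\in\operatorname{int}Z_t\}\in\mathcal G_{t-1}\quad\text{for }z\in X_{t-1}. \tag{3.1}$$

Indeed, let $e_1,\dots,e_n$ be the coordinate vectors. Since $Z_t$ is convex, this event occurs exactly when, for some integer $k$, all the points $z\pm e_i/k$ are at distance zero from $Z_t$.

Two elementary facts prepare for the proof.

**PROPOSITION 1** *Let $\lambda$ be a continuous linear functional on $X_t$. There are a summable $\mathcal G_t$-measurable $r:\Omega\to\mathbb R^n$ and sets $A_1\subset A_2\subset\cdots$ in $\mathcal G_t$ with $\mu(A_k)\to1$ such that*

$$\lambda(u)=E\{r\cdot u\}\quad\text{whenever }u\in X_t\text{ vanishes outside some }A_k .$$

*Proof* The set function $\nu(A):=\sup\{\lambda(1_Au)\mid\|u\|_\infty\le1\}$ on $\mathcal G_t$ is nonnegative, finitely additive, and zero on null sets. For each $k$ take a maximal disjoint family of sets $B$ with $\nu(B)>k\mu(B)$. These sets have positive measure, so the family is countable, and its union has measure at most $\|\lambda\|/k$. By maximality, $\nu\le k\mu$ on the measurable subsets of the complement $C_k$ of this union. The same then holds on $A_k:=C_1\cup\dots\cup C_k$.

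On $A_k$ the set functions $A\mapsto\lambda(1_Ae_i)$ are therefore countably additive and absolutely continuous. Since simple functions are dense in $X_t$, their Radon–Nikodym derivatives represent $\lambda$ on functions vanishing outside $A_k$. By uniqueness, the derivatives for different $k$ fit together into one function $r$. It is summable because $E\{1_{A_k}|r|\}=\nu(A_k)\le\|\lambda\|$. □

We call $r$ the *density* of $\lambda$ on $X_t$, and we call a set in $\mathcal G_t$ *regular for $r$* if it lies in some $A_k$.

**PROPOSITION 2** *Under the hypotheses of Theorem 2, let $1\le t\le T$ and let $z\in X_{t-1}$ satisfy $z\in\operatorname{int}Z_t$ a.s. Then there is $z'\in X_t$ such that $z'\in\operatorname{int}Z_{t+1}$ a.s. and $L_t(z,z'-z)$ is summable.*

*Proof* Take $\rho'$ from Definition 1 for $\rho:=\|z\|_\infty+1$, and put $R:=\max\{\rho',\|\bar x_t\|_\infty+\varepsilon\}$. Fix $\omega$ outside the exceptional null sets and consider the convex set

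$$S:=\{(a,c)\mid |c|\le R,\ \ c\in Z_{t+1},\ \ L_t(a,c-a)<\infty\}.$$

By interior feasibility, its section at $a=\bar x_{t-1}$ contains the ball of radius $\varepsilon$ about $\bar x_t$. Since $z\in\operatorname{int}Z_t$, we can write $z=\theta\bar x_{t-1}+(1-\theta)a'$ with $0<\theta<1$, $a'\in Z_t$ and $|a'|\le\rho$. The section at $a'$ is nonempty by (ii), so the section at $z$ contains a ball of radius $\theta\varepsilon$. In particular some $c\in\mathbb Q^n$ satisfies

$$|c|\le R,\qquad c\in\operatorname{int}Z_{t+1},\qquad L_t(z,c-z)<\infty .$$

For fixed $c$ these conditions define an event in $\mathcal G_t$, by (3.1). Let $z'(\omega)$ be the first such $c$ in an enumeration of $\mathbb Q^n$, or $0$ if there is none. Then $z'\in X_t$, and summability follows from (i) and (1.1). □

*Proof of Theorem 2* Sufficiency is Theorem 1. Suppose that $x$ solves $(P)$, and measure costs relative to $x$ by

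$$\begin{aligned}
g(a_0,a_T)&:=l(Ex_0+a_0,\ Ex_T+a_T)-l(Ex_0,Ex_T),\\
f_t(u,v)&:=L_t(x_{t-1}+u,\ \Delta x_t+v-u)-L_t(x_{t-1},\Delta x_t).
\end{aligned}$$

The subtracted terms are summable because $J(x)$ is finite, and we take finite versions of them. Thus $g(0,0)=0$ and $f_t(0,0)=0$ a.s. With the convention $0\cdot\infty=0$, it follows that

$$f_t(1_Au,1_Av)=1_Af_t(u,v)\quad\text{a.s.} \tag{3.2}$$

*Step 1: Separation.* For $y=(y_0,\dots,y_T)$ in $Y:=X_1\times\dots\times X_T\times\mathbb R^n$, let

$$\phi(y):=\inf_{v\in\mathcal N}\Big\{g(Ev_0,\ Ev_T-y_T)+\sum_{t=1}^TEf_t(v_{t-1}-y_{t-1},\ v_t)\Big\}.$$

This function is convex, and $\phi(0)=0$ by optimality. If every $y_t$ has norm at most $\varepsilon/2$, the choice $v=\bar x-x+(0,\dots,0,y_T)$ gives

$$\phi(y)\le l(E\bar x_0,E\bar x_T)+\sum_{t=1}^TE\alpha_t-J(x).$$

By the Hahn–Banach theorem, a convex function on a normed space that is finite at a point and bounded above near it has a continuous subgradient there [10, Theorems 8 and 11]. So there are $\lambda_t\in X_{t+1}^*$ for $0\le t<T$ and $b_T\in\mathbb R^n$ with

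$$\phi(y)\ge\sum_{t=0}^{T-1}\lambda_t(y_t)+b_T\cdot y_T\quad\text{for all }y\in Y. \tag{3.3}$$

Define $\lambda_T(v):=b_T\cdot Ev$ on $X_T$. In the variables $u_t:=v_{t-1}-y_{t-1}$ and $a:=Ev_T-y_T$, inequality (3.3) states that

$$\big[g(Ev_0,a)-\lambda_0(v_0)+b_T\cdot a\big]+\sum_{t=1}^T\big[Ef_t(u_t,v_t)-\lambda_t(v_t)+\lambda_{t-1}(u_t)\big]\ge0$$

for all $a\in\mathbb R^n$ and $u_t,v_t\in X_t$. Each bracket has its own variables and vanishes when they do. Hence (3.3) is equivalent to the separate inequalities

$$g(Ev,a)\ge\lambda_0(v)-b_T\cdot a\qquad(v\in X_0,\ a\in\mathbb R^n), \tag{3.4}$$

$$Ef_t(u,v)\ge\lambda_t(v)-\lambda_{t-1}(u)\qquad(u,v\in X_t,\ \ 1\le t\le T). \tag{3.5}$$

Taking $a=0$ and $\pm v$ in (3.4) shows that $\lambda_0(v)=0$ when $v\in X_0$ has mean zero. Thus $\lambda_0(v)=b_0\cdot Ev$ on $X_0$ for some $b_0\in\mathbb R^n$, and (3.4) becomes

$$(b_0,-b_T)\in\partial l(Ex_0,Ex_T). \tag{3.6}$$

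*Step 2: The costate.* For $t<T$ let $r_t$ be the density of $\lambda_t$ on $X_{t+1}$. For $t\le T$ let $q_t$ be the density of the restriction of $\lambda_t$ to $X_t$, so that $q_0=b_0$ and $q_T=b_T$. Define

$$p_t:=r_t-E^tr_t+q_t\quad(0\le t<T),\qquad p_T:=b_T .$$

Then $p\in\mathcal L^1$, condition (c) holds, and $E^tp_t=q_t$ for every $t$. By (3.6), condition (a) holds as well. It remains to prove (b).

Let $u,v\in X_t$, and let $A\in\mathcal G_t$ be regular for both $q_t$ and $r_{t-1}$. Applying (3.5) to $(1_Au,1_Av)$ and using (3.2), we get

$$E\{1_Af_t(u,v)\}\ge E\{1_A(q_t\cdot v-r_{t-1}\cdot u)\}.$$

Here $A$ can be any $\mathcal G_t$-measurable subset of a set whose measure is arbitrarily close to 1. Therefore

$$f_t(u,v)\ge q_t\cdot v-r_{t-1}\cdot u\quad\text{a.s., for each }u,v\in X_t. \tag{3.7}$$

*Step 3: Comparison of the two densities.* We claim that for $0\le t<T$,

$$(p_t-r_t)\cdot u\ge0\ \text{ a.s.}\quad\text{if }u\in X_t\text{ and }x_t+u\in\operatorname{int}Z_{t+1}\text{ a.s.} \tag{3.8}$$

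Start from $v_t:=u$. Repeated use of Proposition 2 continues $x_t+v_t$ by states $x_s+v_s\in X_s$, for $s=t+1,\dots,T$, in such a way that

$$h:=b_T\cdot v_T-\sum_{s=t+1}^Tf_s(v_{s-1},v_s)$$

is summable. For $A\in\mathcal G_{t+1}$, apply (3.5) to $(1_Av_{s-1},1_Av_s)$ and sum over $s>t$. The intermediate functionals cancel, leaving

$$\lambda_t(1_Au)\ge E\{1_Ah\}\quad\text{for all }A\in\mathcal G_{t+1}.$$

Now let $A_k\in\mathcal G_{t+1}$ be the sets that Proposition 1 provides with $r_t$, and let $B\in\mathcal G_t$ be regular for $q_t$. Then

$$\begin{aligned}
E\{1_B\,q_t\cdot u\}=\lambda_t(1_Bu)&=\lambda_t(1_{B\cap A_k}u)+\lambda_t(1_{B\setminus A_k}u)\\
&\ge E\{1_{B\cap A_k}\,r_t\cdot u\}+E\{1_{B\setminus A_k}\,h\}.
\end{aligned}$$

By dominated convergence, the right side tends to $E\{1_B\,r_t\cdot u\}=E\{1_B(E^tr_t)\cdot u\}$. As $B$ is an arbitrary regular set, $(q_t-E^tr_t)\cdot u\ge0$ a.s. This is (3.8).

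*Step 4: The pointwise inequality.* Fix $t\in\{1,\dots,T\}$ and $a,c\in\mathbb Q^n$. The event $H:=\{x_{t-1}+a\in\operatorname{int}Z_t\}$ belongs to $\mathcal G_{t-1}$ by (3.1). Let $u$ equal $a$ on $H$ and $\bar x_{t-1}-x_{t-1}$ elsewhere. Then (3.8) applies to $u$ at time $t-1$. Together with (3.7) for $v=c$, it gives

$$\psi(a,c):=f_t(a,c)-(E^tp_t)\cdot c+p_{t-1}\cdot a\ \ge\ 0\quad\text{a.s. on }H.$$

If $(a,c)$ is interior to the effective domain of $f_t(\omega,\cdot,\cdot)$, then $\omega\in H$. So outside one null set, the convex function $\psi$ is nonnegative at all rational interior points of its domain. By continuity it is nonnegative throughout that interior [8, Theorem 10.1].

Interior feasibility supplies an interior point $\zeta_0$. For any $\zeta$ in the domain and $0<\theta<1$, the point $\theta\zeta_0+(1-\theta)\zeta$ is also interior, so convexity gives $\theta\psi(\zeta_0)+(1-\theta)\psi(\zeta)\ge0$. Letting $\theta\downarrow0$, we find that $\psi\ge0$ everywhere. This is (2.1), and (b) is proved. □

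*Remark* The correction $q_t-E^tr_t$ cannot be omitted. Take $n=T=1$ and Lebesgue measure on $[0,1]$, with $\mathcal G_0$ trivial and $\mathcal G_1$ the Borel field. Let $l(a_0,a_1)=a_0$, and let $L_1(z,w)$ be $0$ for $z\ge0$ and $+\infty$ otherwise. The hypotheses of Theorem 2 hold, $x=0$ is optimal, and $\phi(y)=\operatorname{ess\,sup}y_0$. Step 1 may therefore produce a purely finitely additive probability $\lambda_0$. In that case $r_0=0$, although (a) demands $Ep_0=1$. But $q_0=1$, and (1.2) gives the valid costate $p=(1,0)$.

## 4. PERTURBATIONS AND THE DUAL PROBLEM

The proof of Theorem 2 is complete. We add that the variables of Step 1 also shorten the proof of the remaining assertion of [12, Theorem 4], which interprets $p$ as a marginal value. For $y\in\mathcal L^\infty(\Omega,\mathcal A,\mu;(\mathbb R^n)^{T+1})$, the perturbation function of [12] is

$$\Phi(y):=\inf_{x'\in\mathcal N}\Big\{l(E(x'_0+y_0),Ex'_T)+\sum_{t=1}^TE\,L_t\big(x'_{t-1}-E^t_\Delta y_{t-1},\ \Delta x'_t+E^t_\Delta y_{t-1}+E^ty_t\big)\Big\},$$

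where $E^t_\Delta:=E^t-E^{t-1}$. Its subgradients refer to the pairing $\langle p,y\rangle:=\sum_tE\{p_t\cdot y_t\}$.

**THEOREM 3** *Under the standing assumptions of Section 1, elements $x\in\mathcal N$ and $p\in\mathcal L^1$ satisfy* (a), (b), (c) *if and only if $x$ solves $(P)$ and $p\in\partial\Phi(0)$.*

*Proof of Theorem 3* Either statement makes $x$ optimal, so $\phi$ can be defined as before. The substitution $v_t=x'_t+E^ty_t-x_t$ gives

$$\Phi(y)=J(x)+\phi(\Pi y),\qquad \Pi y:=(E^1y_0,\dots,E^Ty_{T-1},Ey_T).$$

Since $\Pi$ is a projection onto $Y$, we have $p\in\partial\Phi(0)$ exactly when $p$ annihilates $\ker\Pi$ and $\phi\ge\langle p,\cdot\rangle$ on $Y$. The first requirement says that (c) holds and $p_T$ is a constant $b_T$. The second is (3.3) for $\lambda_t(u)=E\{p_t\cdot u\}$, and so is equivalent to (3.4) and (3.5). As in Step 1, (3.4) amounts to (a). Integrating (2.1) shows that (b) implies (3.5).

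For the reverse implication we use the Castaing representation [13, Theorem 14.5]. It provides $\mathcal G_t$-measurable functions $(z^j,w^j,s^j)$, $j=1,2,\dots$, whose values form a dense subset of the epigraph of $L_t$ for every $\omega$. Test (3.5) with

$$u=1_A(z^j-x_{t-1}),\qquad v=1_A(z^j+w^j-x_t),$$

where $A\in\mathcal G_t$ is any set on which $z^j$ and $w^j$ are bounded. It follows that almost surely all the points $(z^j,w^j,s^j)$ lie in the closed half-space defined by the subgradient inequality in (b). Hence the whole epigraph does, and (b) holds. □

Let $\mathcal P$ consist of those $p\in\mathcal L^1$ that satisfy (c) and have $E^0p_0$ and $p_T$ constant. With asterisks denoting convex conjugates, the dual problem of [12] is

$$(P^*)\qquad\text{maximize }-K(p)\text{ over }p\in\mathcal P,\qquad K(p):=l^*(E^0p_0,-p_T)+\sum_{t=1}^TE\,L_t^*(E^t\Delta p_t,E^tp_t).$$

**COROLLARY** *If the hypotheses of Theorem 2 hold and $(P)$ has a solution, then $\min(P)=\max(P^*)$.*

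*Proof* Fenchel's inequality and the telescoping in the proof of Theorem 1 give $J(x)+K(p)\ge0$ for all $x\in\mathcal N$ and $p\in\mathcal P$. Equality holds under (a) and (b), and Theorem 2 supplies such a $p$ for any solution $x$. □
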